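\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bag}{\mathrm{bag}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{\huge Transformers Learn Token Order by Color Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained from zero or small initialization can fail on very simple tasks. Shi and Cao proved such a failure for a one-layer model on deterministic walks and attributed it to an uninformative token average. In this paper, we characterize the failure cases for every data distribution and every depth. We show that when the positional embeddings and the readout of an unmasked transformer start at zero, gradient descent runs color refinement (the Weisfeiler--Leman algorithm) on the data. It never performs more than one round per step, and for almost every initialization of the other weights it performs $k$ rounds in $3k+1$ steps. The final coloring gives a loss that training cannot beat, and that a wide model attains once its readout is fitted. As an application, we find all irreducible stationary Markov chains on which training fails and compute the excess loss exactly. We also analyze random initialization of scale $\sigma$. On deterministic walks the loss plateau lasts $\Theta(\log(1/\sigma))$. On tasks whose label becomes visible only through $\kappa\ge2$ positions it can last $\Theta(\sigma^{-(2\kappa-2)})$, and on some tasks it never ends.
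\end{abstract}

\section{Introduction}

A transformer without a causal mask sees the order of its input only through its positional parameters. When these start at zero, the model is a function of the bag of tokens, and training has to discover which positions matter. Many analyses show that it does so on a particular distribution, such as sparse token selection \citep{wang}, latent causal graphs \citep{nichani}, or a class of teacher models \citep{zhang}. Each of them treats one family of tasks and a simplified model with one or two layers.

\citet{shi} found that this discovery can fail. They studied a one-layer transformer on walks around a circle. When the walk is deterministic and the input covers the circle a whole number of times, their model stays at chance level forever, whatever the loss and the learning rate. Their explanation is that the average token says nothing about the label, and they observed the same difficulty in a question answering task built on this principle. They left open what happens for deeper models, for general Markov chains, and under random initialization. Behind these problems is one question: \emph{on which tasks can gradient descent learn token order from a small initialization?}

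In this paper, we answer this question with a combinatorial algorithm that looks only at the data. Give all positions one color and all labels one color. Recolor the labels by how they co-occur with the tokens in each class of positions. Then recolor the positions by how their tokens co-occur with those same statistics and with the label colors, and repeat. Let $L_\infty$ be the entropy of the label given the bags of tokens in the final classes of positions. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove that gradient descent from zero initialization separates exactly the positions and labels that this algorithm separates, and at the same speed up to a factor of about three. This holds for every task and every depth, at a width polynomial in the sequence length and the number of labels.
\item We deduce that $L_\infty$ is a sharp threshold. No loss below $L_\infty$ is reachable in a number of steps that stays bounded as the initialization scale tends to zero. For a wide enough model, every loss above $L_\infty$ is reachable by a short phase of joint training followed by training of the readout.
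\item We compute $L_\infty$ for all irreducible stationary Markov chains. The only failures are deterministic cycles with independent emissions whose period divides the input length.
\item We determine how long small random initialization leaves the loss on its plateau. The time is logarithmic for deterministic walks and an explicit power of the scale for tasks of higher order. We also give tasks on which the loss never falls below $L_\infty$.
\end{itemize}

It follows that an uninformative average is neither necessary nor sufficient for failure. It describes only the first round of a process that may need linearly many rounds.

\section{Problem Setup}\label{sec:setup}

In this section, we define the tasks, the model, the training algorithm, and the refinement procedure.

\textbf{Tasks.} A task is any distribution $D$ of pairs $(x,y)\in[K]^N\times[Y]$. It may be a population distribution or a finite training set. We write $D(\cdot)$ for probabilities and $H(\cdot\mid\cdot)$ for conditional entropy. Inputs $x$ always range over the support of $D$.

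\textbf{Transformers.} The logits are $f(x)=Uh(x;w,P)$. The readout $U\in\RR^{Y\times d}$ has rows $U_y$, the positional embedding $P\in\RR^{N\times d}$ has rows $p_i$, and $w$ collects all other weights. The input columns are $E_{x_i}+p_i$ for $i\in[N]$, where $E$ is a trainable token embedding, together with one trainable query column. They pass through one or more blocks. Each block has a residual multi-head softmax attention layer without a mask, followed by a residual MLP with $m$ hidden neurons. The vector $h\in\RR^d$ is the final state of the query column. The linear maps inside the blocks have biases, both $d$ and the head dimension are at least $2$, and the activation $\phi$ is real-analytic and not a polynomial. Examples are $\tanh$, GELU and SiLU.

For every permutation $\tau$ of $[N]$, this model satisfies
\begin{equation}\label{eq:equiv}
h\big((x_{\tau(i)})_i;\,w,\,(p_{\tau(i)})_i\big)=h(x;w,P).
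\end{equation}

\textbf{Training.} Let $\pi(x)=\sm(f(x))$. We minimize $L=\EE[-\log\pi_y(x)]$ by
\begin{equation}\label{eq:gd}
(U,P)^{t+1}=(U,P)^t-\eta\nabla_{(U,P)}L,\qquad w^{t+1}=w^t-\eta'\nabla_wL .
\end{equation}
We start from $(U,P)^0=\sigma G$, where $G$ has independent standard Gaussian entries. \emph{Zero initialization} means $\sigma=0$. The weights $w^0$ do not depend on $\sigma$. A statement for almost every $w^0$ holds with probability one under any initialization that has a density.

\textbf{Color refinement.} For a partition $\cP$ of the positions, the \emph{$\cP$-bag} of $x$ records how many times each token occurs in each cell of $\cP$. We identify a bag with the set of inputs that have it.

\begin{definition}\label{def:cr}
Let $\cP_0$ and $\cQ_0$ be the one-cell partitions of $[N]$ and $[Y]$. Given $\cP_k$, write $\bag_k(x)$ for the $\cP_k$-bag of $x$. Round $k+1$ has two steps.
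\begin{enumerate}[leftmargin=*]
\item Labels $y,y'$ share a cell of $\cQ_{k+1}$ if $D(c,y)=D(c,y')$ for every $\cP_k$-bag $c$.
\item Positions $i,j$ share a cell of $\cP_{k+1}$ if they share a cell of $\cP_k$ and the triples
\[
\big(\bag_k(x),\,x_i,\,\cQ_{k+1}(y)\big)\quad\text{and}\quad\big(\bag_k(x),\,x_j,\,\cQ_{k+1}(y)\big)
\]
have the same law. Here $\cQ_{k+1}(y)$ is the cell that contains $y$.
\end{enumerate}
There is one exception. If $\cQ_1=\cQ_0$, which means that $y$ is uniform and independent of $\bag_0(x)$, we call the task \emph{stalled} and set $\cP_k=\cP_0$ and $\cQ_k=\cQ_0$ for all $k$.
\end{definition}

Both sequences of partitions become finer with $k$, and nothing changes after a round that splits no cell of positions. They therefore reach final values $\cP_\infty,\cQ_\infty$ at some round $R$ with $1\le R\le N$. We put
\[
L_k=H\big(y\mid\bag_k(x)\big),\qquad L_\infty=L_R .
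\]
The Bayes loss is $H(y\mid x)\le L_\infty$. We call $D$ a \emph{failure case} if this inequality is strict.

\section{Main Results}\label{sec:main}

In this section, we show that training follows Definition~\ref{def:cr}. Our first theorem says that it cannot run ahead. Call an optimizer \emph{row-wise} if, at each step, it computes every row of $P$ by one common function of that row's past values and gradients, and treats $U$ in the same way. The update of $w$ is unrestricted. This covers gradient descent with any step sizes, momentum, weight decay and Adam.

\begin{theorem}\label{thm:barrier}
Consider any task, any differentiable $h$ satisfying \eqref{eq:equiv}, any $w^0$, and any row-wise optimizer with zero initialization. For every $t\ge0$, the rows of $P^t$ are constant on the cells of $\cP_t$, the rows of $U^t$ are constant on the cells of $\cQ_t$, and the loss at step $t$ is at least $L_t\ge L_\infty$.
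\end{theorem}

Our main theorem is the converse. It makes no assumption on the task.

\begin{theorem}\label{thm:main}
Consider any task and any transformer from Section~\ref{sec:setup}. Let $k\ge1$, $T=3k+1$ and $m\ge2(N+Y)T$. For every $\eta>0$, almost every $w^0$, and every $\eta'$ outside a discrete set, gradient descent \eqref{eq:gd} with zero initialization has the following properties.
\begin{enumerate}[leftmargin=*]
\item It has performed $k$ rounds by step $T$. That is, $p_i^T\ne p_j^T$ whenever $\cP_k$ separates $i$ and $j$, and $U^T_y\ne U^T_{y'}$ whenever $\cQ_k$ separates $y$ and $y'$.
\item If $k\ge R$, the classes of equal rows of $P^T$ and of $U^T$ are exactly $\cP_\infty$ and $\cQ_\infty$.
\item Let $n$ be the number of $\cP_\infty$-bags of positive probability. Suppose that $k\ge R$, $d\ge n$ and $m\ge2(N+Y)T+n$. If gradient descent continues from step $T$ on $U$ alone, with a small enough constant step size, then the loss converges to $L_\infty$.
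\end{enumerate}
\end{theorem}

The first two parts need only one block, one head and $d=2$, and the required width does not depend on the support of $D$. All weights are trained jointly in these parts. By Theorem~\ref{thm:barrier}, further depth, heads or width cannot produce a finer coloring. The number $n$ in the third part is at most the size of the training set. For a population distribution it can be exponential in $N$.

The loss after a fixed sequence of gradient steps is continuous in the initialization. The two theorems therefore give a threshold for small random initialization.

\begin{corollary}\label{cor:threshold}
In the setting of part 3 of Theorem~\ref{thm:main}, fix $G$ and a target loss $\ell$. If $\ell>L_\infty$, some finite schedule of step sizes for $U,P,w$, independent of $\sigma$, brings the loss below $\ell$ for all small $\sigma$. If $\ell<L_\infty$, every such schedule leaves the loss above $\ell$ for all small $\sigma$.
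\end{corollary}

We now outline the proof of Theorem~\ref{thm:main}. Each iterate is an analytic function of $w^0$, so it suffices to find one initialization that gives each desired separation. The difficulty is that the same weights act at every step, while $U$ and $P$ are determined by the dynamics and cannot be chosen.

\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item We use the attention-weighted mean of the positional logits as a clock. As long as it takes a new value at each step, the MLP is evaluated at new points. We can then change the MLP at time $t$ without changing the past.
\item We use this freedom in a cycle of three steps. The first splits the labels. The second lets the softmax in the loss remove accidental linear relations among their readout rows. The third splits the positions.
\item Each quantity that must be nonzero responds to these changes as an exponential polynomial with few terms. It can therefore vanish only to low order, and a zero of order $q$ is removed by adding $q$ neurons. This gives the width bound.
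\end{enumerate}

\section{Deterministic Walks and General Markov Chains}\label{sec:markov}

In this section, we evaluate the threshold for next-state prediction. Let $(x_1,\dots,x_N,y)$ be a stationary irreducible Markov chain on $[K]$, with transition matrix $\Pi$, stationary law $\mu$, period $q$, and cyclic classes $C_\vartheta$ for $\vartheta\in\mathbb Z_q$. We call the chain a \emph{cycle with independent emissions} if the row $\Pi(v,\cdot)$ depends only on the cyclic class of $v$. The \emph{profile} of $C_\vartheta$ is the multiset $\{\mu(v):v\in C_\vartheta\}$. Let $q'$ be the least period of the sequence of profiles, so that $q'$ divides $q$.

\begin{theorem}\label{thm:markov}
For every such chain and every $N\ge1$,
\[
L_\infty-H(y\mid x)=\begin{cases}\log(q/q')&\text{if the chain is a cycle with independent emissions and }q\mid N,\\ 0&\text{otherwise.}\end{cases}
\]
\end{theorem}

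In particular, no aperiodic chain is a failure case. Consider the walk on a circle of $K\ge3$ nodes that moves clockwise with probability $p$. It fails in exactly two situations: when $p\in\{0,1\}$ and $K\mid N$, with excess loss $\log K$, and when $K=4$, $p=1/2$ and $N$ is even, with excess loss $\log2$. The first is the case found by \citet{shi}, whose inputs have $N-1$ tokens. The second is excluded by their assumption $K>4$.

Their one-layer model also satisfies \eqref{eq:equiv}, with the value matrix as $U$ and the positional attention logits as $P$. The proof of Theorem~\ref{thm:barrier} shows that the rows remain equal for their losses too, if the exception in Definition~\ref{def:cr} is dropped. On the deterministic walk with $K\mid N$, neither step of the refinement splits anything. Their conclusion that the accuracy stays at $1/K$ therefore holds at every depth.

\section{Random Initialization}\label{sec:random}

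In this section, we ask how long the barrier survives when $\sigma>0$. We train all weights by gradient flow on $L$.

Consider a stalled task in which $y$ is not independent of $x$. Here $L_\infty=\log Y$. The \emph{order} $\kappa$ of the task is the least size of a set $S$ of positions such that $y$ is not independent of $(\bag_0(x),x_S)$. The deterministic walk with $K\mid N$ has order $1$. For an example of order $\kappa$, let $x$ be a uniformly random sequence of $\kappa+1$ distinct tokens, and let $y$ be the sign of the permutation that sorts it. Let $T_\sigma(\varepsilon)$ be the first time at which $L\le L_\infty-\varepsilon$.

\begin{theorem}\label{thm:plateau}
Consider a stalled task of order $\kappa$ and a transformer of any depth with at least $\kappa$ heads per block and $d\ge2\kappa$. For almost every $(w^0,G)$ there is $\varepsilon_0>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0)$ as $\sigma\to0$.
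\begin{enumerate}[leftmargin=*]
\item If $\kappa=1$, then $T_\sigma(\varepsilon)=\lambda^{-1}\log(1/\sigma)+O(1)$, where $\lambda>0$ is the largest eigenvalue of $-\nabla^2_{(U,P)}L$ at zero initialization.
\item If $\kappa\ge2$, $m\ge d$, and $\bag_0(x)$ takes at least $d$ values, then $T_\sigma(\varepsilon)=\Theta(\sigma^{-(2\kappa-2)})$.
\end{enumerate}
\end{theorem}

\citet{shi} expected random initialization to break the symmetry of the deterministic walk, with a delay when its scale is small. The first part confirms this for our model and gives the length of the delay. It concerns the end of the plateau, and we do not claim convergence to the Bayes loss afterwards. The second part shows that other tasks with an uninformative average have exponentially longer delays. On some tasks the delay is infinite.

\begin{theorem}\label{thm:trap}
Consider a transformer with at least two blocks and $m\ge d$, and let $K=N\ge\max\{4,d+1\}$. Let $y\in\{+,-\}$ equal $+$ with probability $1/2+\gamma$, and let $x$ be a uniformly random permutation of $[N]$ with sign $y$. For almost every $w^0$ there is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$, every $G$, and all small enough $\sigma$, the loss satisfies $L\ge L_\infty=H(y)$ at all times.
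\end{theorem}

The Bayes loss of this task is zero, and the width $m$ may be arbitrarily large. Thus the refinement barrier can hold permanently on an open set of initializations.

\section{Beyond Random Walks}\label{sec:beyond}

In this section, we apply Definition~\ref{def:cr} to four further tasks.

\textbf{Task 1: success with an uninformative average.} In the second question answering task of \citet{shi}, two sentences differ by swapping the words \emph{apple} and \emph{orange}, and the label is the fruit that comes first. If the sentences are equally likely, the task is stalled. If they are not, the token average is still constant. However, the first round now separates the two labels and then the two fruit positions, so $L_\infty=0$.

\textbf{Task 2: failure with an informative average.} Choose one of two disjoint circles, each of size $q\ge2$ with $q\mid N$, and run a deterministic walk on it from a uniform start. The average reveals the circle, and $\cQ_1$ consists of the two circles. No position is ever separated. Hence $L_\infty=\log q$, while the Bayes loss is zero.

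\textbf{Task 3: failure without symmetry.} Let $y$ be uniform and let $x$ be row $y$ of a Latin square. This task is stalled. For almost all large Latin squares, no nontrivial permutation of positions, tokens and labels preserves it \citep{mckay}. So failure need not come from a symmetry of the data.

\textbf{Task 4: success only after many steps.} Let $y$ be uniform on $\{0,\dots,N-1\}$, and let $x$ be the indicator vector of $\{y,y+1\}\cap[N]$. Each round removes one position from each end of a middle cell. By induction, for $2k+1<N$ the only cell of $\cP_k$ that is not a singleton is $\{k+1,\dots,N-k\}$. The $N-2k-1$ inputs supported in this cell share one bag, and every other input has its own. Hence
\[
L_k=\frac{N-2k-1}{N}\log(N-2k-1),\qquad L_\infty=0 .
\]
The task is learnable, but every row-wise optimizer needs $\Omega(N)$ steps from zero initialization, at any depth and with any step sizes.

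\section{Conclusion}

This paper identifies color refinement as the process by which gradient descent discovers token order from zero initialization. It gives the exact loss threshold for every task, classifies the Markov chains that fail, and shows that small random initialization can leave a logarithmic, polynomial or infinite plateau.

Our results assume exact gradients and no causal mask. Theorem~\ref{thm:main} does not bound the size of the separations, so it gives no rate for fitting the readout. Quantitative versions, the effect of minibatch noise, and conditions under which joint training alone converges to $L_\infty$ are left for future work.

\appendix

\section{Additional Related Work}

\textbf{Color refinement.} The algorithm is the one-dimensional form of that of \citet{wl}. It characterizes what the forward pass of a graph neural network can distinguish \citep{morris,xu}. In our setting the rounds correspond to training steps. The principle that stable colorings give invariant subspaces is known for coupled dynamical systems \citep{stewart}, and it underlies exact reductions of linear programs \citep{grohe} and of convex risk minimization \citep{zhu}. Theorem~\ref{thm:barrier} is in this tradition. Our main contribution is the converse along the actual trajectory. Passing from one witness to almost all parameters by analyticity is a standard device, used for multiset functions by \citet{amir}.

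\textbf{Characterizations of learnability.} The closest result in spirit is the merged-staircase theorem of \citet{abbe}. It treats two-layer networks on uniform Boolean inputs, and its sufficiency part uses generic targets and layerwise training. Theorem~\ref{thm:main} also ends with a readout phase, but it needs no genericity of the task. The order $\kappa$ is analogous to the information exponent of \citet{benarous} and its sequence version \citep{arnaboldi}, which concern high-dimensional models such as Gaussian single-index models.

\textbf{Training dynamics of attention.} \citet{varre} and \citet{yuksel} study polarization and head specialization in reduced one-layer models. \citet{cirrincione} gives sufficient conditions, including non-uniform positional token frequencies, for learned positional embeddings to be distinct. Our condition is necessary and sufficient, and it applies to stationary data, where these frequencies are the same at every position.

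\section{Gradient Calculation and Proof of Theorem~\ref{thm:barrier}}

Suppose that the rows of $P$ are constant on the cells of $\cP$. Let $x,x'$ have the same $\cP$-bag, and let $x_i=x'_j$ for some $i,j$ in one cell $I$. Some permutation that preserves every cell carries $(x,i)$ to $(x',j)$. By \eqref{eq:equiv}, $h(x)$ is therefore a function $h(c)$ of the bag $c$, and $\partial h(x)/\partial p_i$ is a function $J_I(c,x_i)$. Consequently,
\begin{align}
-\nabla_{U_y}L&=\sum_c\big(D(c,y)-D(c)\pi_y(c)\big)h(c),\label{eq:gU}\\
-\nabla_{p_i}L&=\EE\Big[J_I(c,x_i)^\top\Big(U_y-\sum_{y'}\pi_{y'}(c)U_{y'}\Big)\Big].\label{eq:gP}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We show by induction that rows in one cell of $\cP_t$, or of $\cQ_t$, have had equal values up to time $t$ and equal gradients before time $t$. This holds at $t=0$.

Assume it at time $t$, and suppose that the task is not stalled. Two labels in a cell of $\cQ_{t+1}$ have the same $D(c,y)$ and the same $\pi_y(c)$, so their gradients \eqref{eq:gU} agree. The integrand in \eqref{eq:gP} is a function of $(\bag_t(x),x_i,\cQ_{t+1}(y))$. Hence two positions in a cell of $\cP_{t+1}$ have equal gradients. If the task is stalled, all rows of $U$ are equal and both gradients vanish. In either case the row-wise update gives the claim at time $t+1$.

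Finally, $\pi(x)$ at time $t$ is a function of $\bag_t(x)$, so the loss is at least $L_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For a stalled task all three claims follow from Theorem~\ref{thm:barrier}, since the loss stays at $\log Y=L_\infty$. We assume from now on that the task is not stalled.

\subsection{A reference model}

Fix numbers $\alpha_1,\dots,\alpha_K$ that are linearly independent over the countable field generated by the probabilities $D(x,y)$. For $a\in\RR^N$, put $s=\sm(a)$ and
\[
z(x)=\big(z_1(x),\bar a\big),\qquad z_1(x)=\sum_is_i\alpha_{x_i},\qquad \bar a=\sum_is_ia_i .
\]
A \emph{network of width $m$} is a sum $g$ of $m$ neurons $z\mapsto o\,\phi(\la v,z\ra+b)$ with $o\in\RR^d$. The \emph{reference model} is $h(x)=g(z(x))$, where $a$ is the first column of $P$.

\begin{lemma}\label{lem:embed}
For every network $g$ of width $m$, there are weights $w_M$ such that $h(x;w_M,P)\to g(z(x))$ as $M\to\infty$. The convergence is locally uniform in $P$, together with all derivatives in $P$.
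\end{lemma}
\begin{proof}
Take $E_v=M\alpha_ve_2$ and the query column $-Me_1$. One head of the first block has a constant query vector and uses coordinate $1$ of each column as its logit. Its two values are coordinate $2$ divided by $M$, and coordinate $1$. The query column receives weight $O(e^{-M})$, so the output $z_M$ of this head tends to $z(x)$ with all derivatives. The layer writes $z_M/M$ into the first two coordinates, with a bias that cancels the initial query column. The MLP multiplies these coordinates by $M$ and applies $g$. All other heads and blocks output zero. Then $h=g(z_M)+(z_M/M,0,\dots,0)$.
\end{proof}

We study \eqref{eq:gd} on the reference model with $g$ frozen. Until the last subsection, $g$ takes values in the first coordinate and is treated as a scalar. Then only $a$ and the first column $u$ of $U$ move. Put
\[
r(x,y)=D(x,y)-D(x)\,\sm\big(g(z(x))u\big)_y,\qquad \omega(x)=\sum_yr(x,y)u_y .
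\]
Starting from $a^0=0$ and $u^0=0$, the updates are
\begin{align}
u_y^{t+1}&=u^t_y+\eta\sum_xr^t(x,y)\,g(z^t(x)),\label{eq:u}\\
a_i^{t+1}&=a_i^t+\Lambda_i(\nabla g),\qquad
\Lambda_i(J)=\eta s_i^t\sum_x\omega^t(x)\Big\la J(z^t(x)),\ \big(\alpha_{x_i}-z^t_1(x),\,1+a^t_i-\bar a^t\big)\Big\ra.\label{eq:a}
\end{align}
Here $J$ assigns a vector in $\RR^2$ to each point $z^t(x)$, and $\Lambda_i$ is a linear form in $J$. A \emph{fiber} at time $t$ is a level set $\zeta$ of $x\mapsto z^t(x)$. We write $\omega^t(\zeta)=\sum_{x\in\zeta}\omega^t(x)$.

\subsection{Tests and perturbations}

A \emph{test} is an analytic function $F(g)$ of the iterates $a^t,u^t$ and the values $g(z^t(x))$ for $t\le T$. It is defined for every smooth $g$. It \emph{passes at width $m$} if $F(g)\ne0$ for some network of width $m$, and it then passes at every larger width.

Tests are analytic in the weights of $g$. So if finitely many tests pass at width $m$, they are simultaneously nonzero for almost all weights. Since $g=0$ gives $a^t=0$, we can choose such weights for which also
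\begin{equation}\label{eq:small}
|a_i^t|<1/2\qquad\text{for all }i\text{ and all }t\le T.
\end{equation}
We say that $F$ has \emph{vanishing order at most $q$} at $g$ if, for some smooth $\psi$, the function $\xi\mapsto F(g+\xi\psi)$ has a nonzero derivative of some order in $\{0,\dots,q\}$ at $\xi=0$.

\begin{lemma}\label{lem:add}
If $F$ has vanishing order at most $q$ at a network of width $m$, then $F$ passes at width $m+q$.
\end{lemma}
\begin{proof}
We may assume that the derivative of order exactly $q\ge1$ is nonzero. Consider
\[
B(\psi_1,\dots,\psi_q)=\partial_{\xi_1}\cdots\partial_{\xi_q}F\Big(g+\sum_l\xi_l\psi_l\Big)\Big|_{\xi=0}.
\]
By the chain rule, $B$ is multilinear and depends on each $\psi_l$ only through its derivatives of order at most $q$ at the finitely many points $z^t(x)$. By Lemma~\ref{lem:jets}, some sum of neurons agrees with $\psi$ to this order at these points. Since $B(\psi,\dots,\psi)\ne0$, multilinearity gives single neurons $\psi_1,\dots,\psi_q$ with $B\neq0$. Hence $F$ is nonzero on some network $g+\sum_l\xi_l\psi_l$. The same proof applies to vector-valued networks.
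\end{proof}

Call a time $t\ge2$ \emph{fresh} if $\bar a^t\ne\bar a^{t'}$ for all $t'<t$. At a fresh time, the points $z^t(x)$ differ from all earlier ones. We can then prescribe the values and gradients of $\psi$ on the fibers at time $t$, and make $\psi$ vanish near all earlier points. Such a perturbation leaves the iterates up to time $t$ unchanged.

At $t=1$ we have $z^1=z^0$, but we can still prescribe the gradients of $\psi$ if we keep its values zero. This leaves $a^1$ and $u^1$ unchanged because $\omega^0=0$.

\begin{lemma}[Label step]\label{lem:label}
Let $t$ be fresh and let $\delta\in\RR^Y$ have sum zero. Suppose that $\delta$ has a nonzero sum on some level set of $u^t$, or that $\sum_y\delta_yD(\zeta,y)\ne0$ for some fiber $\zeta$. Then $\la\delta,u^{t+1}\ra$ has vanishing order at most $2Y-1$.
\end{lemma}
\begin{proof}
In the first case let $\zeta$ be any fiber. Vary only the value $\gamma$ of $g$ on $\zeta$. By \eqref{eq:u}, for a constant $b$,
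\[
\la\delta,u^{t+1}\ra=b+\eta\gamma\Big(\sum_y\delta_yD(\zeta,y)-D(\zeta)\big\la\delta,\sm(\gamma u^t)\big\ra\Big).
\]
Suppose that this vanishes for all $\gamma$. Then $b=0$ and the bracket vanishes identically. At $\gamma=0$ the softmax is uniform, so $\sum_y\delta_yD(\zeta,y)=0$. It follows that $\sum_y\delta_ye^{\gamma u_y^t}\equiv0$, so $\delta$ sums to zero on every level set of $u^t$. This contradicts the hypothesis. Now multiply the display by $\sum_ye^{\gamma u^t_y}>0$ and apply Lemma~\ref{lem:exp}.
\end{proof}

\begin{lemma}[Position step]\label{lem:pos}
Let $t=1$ or let $t$ be fresh. Assume \eqref{eq:small}, and assume that $\omega^t(\zeta)\ne0$ for some fiber $\zeta$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $a_i^t\ne a_j^t$, then $\Lambda_i\ne\Lambda_j$.
\item For $t'\le t$, the test $\bar a^{t+1}-\bar a^{t'}$ has vanishing order at most $2N-1$.
\item Let $\cP$ be a partition such that $\Lambda_i\ne\Lambda_j$ whenever $\cP$ separates $i$ and $j$. Then the tests $a_i^{t+1}-a_j^{t+1}$ for such $i,j$, and $z_1^{t+1}(x)-z_1^{t+1}(x')$ for $x,x'$ with different $\cP$-bags, have vanishing order at most $2N-1$.
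\end{enumerate}
\end{lemma}
\begin{proof}
A perturbation with zero values and gradients $J$ replaces $a_i^{t+1}$ by $a_i(\xi)=a_i^{t+1}+\xi\Lambda_i(J)$.

First take $J=e_2/\omega^t(\zeta)$ on $\zeta$ and $J=0$ elsewhere. Then $\Lambda_i(J)=\eta s_i^t(1+a_i^t-\bar a^t)$. The function $b\mapsto e^b(1+b-\bar a^t)$ is positive and strictly increasing on $(-1/2,1/2)$. This proves (a). The numerator of the test in (b) is $\sum_i(a_i(\xi)-\bar a^{t'})e^{a_i(\xi)}$. It is positive for large $\xi$, so Lemma~\ref{lem:exp} proves (b).

For (c), choose $J$ at which distinct forms among the $\Lambda_i$ take distinct values. Then $a_i(\xi)-a_j(\xi)$ has a nonzero first derivative whenever $\cP$ separates $i,j$. Group the positions into classes $I$ with the same form $\Lambda_I$. These classes refine $\cP$. By (a) and \eqref{eq:a}, $a^{t+1}$ has a constant value $a_I$ on each class. The numerator of $z_1^{t+1}(x)-z_1^{t+1}(x')$ is
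\[
\sum_Ie^{a_I+\xi\Lambda_I(J)}\sum_{i\in I}(\alpha_{x_i}-\alpha_{x'_i}).
\]
The inputs $x$ and $x'$ have different token counts in some $I$. For that class the inner sum is nonzero, by the independence of the $\alpha_v$. The exponents $\Lambda_I(J)$ are distinct, so Lemma~\ref{lem:exp} applies.
\end{proof}

\subsection{The induction}

Suppose that $i,j$ share a cell of $\cP_k$ but not of $\cP_{k+1}$. By Definition~\ref{def:cr}, there are a $\cP_k$-bag $c$, a cell $Q$ of $\cQ_{k+1}$ and a token $v$ with $D(c,x_i=v,y\in Q)\ne D(c,x_j=v,y\in Q)$. Fix such a choice, and put
\[
\beta^{ij}(x)=\mathbf 1\{x\in c\}(\alpha_{x_i}-\alpha_{x_j}),\qquad \delta^{ij}_y=\sum_x\beta^{ij}(x)D(x,y).
\]
The independence of the $\alpha_v$ gives
\begin{equation}\label{eq:delta}
\sum_{y\in Q}\delta_y^{ij}\ne0 .
\end{equation}

\begin{lemma}\label{lem:ind}
For $2\le t\le T$, the following tests pass at width $m_t=2(N+Y)t$.
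\begin{enumerate}[leftmargin=*,label=(T\arabic*)]
\item $\bar a^t-\bar a^{t'}$ for $t'<t$.
\item $a_i^t-a_j^t$ for $i,j$ separated by $\cP_{\lfloor(t-1)/3\rfloor}$, and $z_1^t(x)-z_1^t(x')$ for $x,x'$ with different bags for this partition.
\item $u_y^t-u_{y'}^t$ for $y,y'$ separated by $\cQ_{\lfloor(t+1)/3\rfloor}$.
\item When $t=3k+3$: $\la\delta^{ij},u^t\ra$ for each pair first separated in round $k+1$ for which $\delta^{ij}$ has sum zero.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The case $t=2$.} Distinct $\cP_0$-bags $c$ give distinct points $z^0(c)$. For a neuron $g_0$, put $b_y=\sum_c(D(c,y)-D(c)/Y)g_0(z^0(c))$. If $\cQ_1$ separates $y$ and $y'$, then $b_y-b_{y'}$ is a nontrivial combination of values of $g_0$. By Lemma~\ref{lem:jets} and analyticity, one neuron makes all these differences nonzero. In particular $b\ne0$. For $g=\epsilon g_0$ we have $u^1=\epsilon\eta b$ and
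\[
u^2=2\epsilon\eta b+O(\epsilon^3),\qquad \sum_x\omega^1(x)g(z^1(x))=\epsilon^2\eta\|b\|^2+O(\epsilon^4).
\]
For small $\epsilon\neq0$, the tests (T3) are therefore nonzero, \eqref{eq:small} holds, and some fiber has $\omega^1(\zeta)\ne0$. Lemma~\ref{lem:pos} with $t=1$ and $\cP=\cP_0$, followed by Lemma~\ref{lem:add}, shows that (T1) and (T2) pass at width $2N$.

\emph{Auxiliary tests.} Assume the claim at time $t\ge2$, and take a network of width $m_t$ on which all its tests are nonzero. Then $t$ is fresh, and $u^t$ is not constant. For a fixed function $\beta$, let $F_\beta=\sum_x\beta(x)\omega^t(x)$. Its derivative in the value of $g$ on a fiber $\zeta$ is
\[
-V_\zeta\sum_{x\in\zeta}\beta(x)D(x),
\]
where $V_\zeta>0$ is the variance of $u^t_y$ when $y$ follows the predicted distribution on $\zeta$. For $\beta\equiv1$ this derivative is nonzero.

Now let $t=3k+3$, and let $\beta=\beta^{ij}$ for a pair first separated in round $k+1$. Either the derivative is nonzero for some $\zeta$, or $\sum_{x\in\zeta}\beta(x)D(x)=0$ for all $\zeta$. In the second case $\delta^{ij}$ has sum zero and $F_\beta=\la\delta^{ij},u^t\ra$, which is nonzero by (T4).

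By Lemma~\ref{lem:add}, all these tests $F_\beta$ pass at width $m_t+1$. Fix a network of this width that satisfies \eqref{eq:small} and on which they and the tests for time $t$ are all nonzero. We bound the vanishing orders of the tests for time $t+1$ at this network.

\emph{Labels.} For (T3), apply Lemma~\ref{lem:label} to $\delta=e_y-e_{y'}$. If the pair already occurs in (T3) at time $t$, its first condition holds. Otherwise $t=3k+1$, and $D(c,y)\ne D(c,y')$ for some $\cP_k$-bag $c$. By (T2), $c$ is a union of fibers, so the second condition holds. For (T4) we have $t=3k+2$. By (T3), every cell of $\cQ_{k+1}$ is a union of level sets of $u^t$, so \eqref{eq:delta} gives the first condition.

\emph{Positions.} Since $F_1\ne0$, some fiber has $\omega^t(\zeta)\ne0$, and Lemma~\ref{lem:pos} applies. Part (b) handles (T1). To handle (T2) by part (c), we must check that $\Lambda_i\ne\Lambda_j$ for every pair separated by $\cP_{\lfloor t/3\rfloor}$. If $a_i^t\ne a_j^t$, this is part (a). Otherwise $t=3k+3$, and the pair is first separated in round $k+1$. Its bag $c$ is a union of fibers. Take $J=e_1$ on these fibers and $J=0$ elsewhere. Then $\Lambda_i(J)-\Lambda_j(J)=\eta s_i^tF_{\beta^{ij}}\ne0$.

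All the vanishing orders are at most $2(N+Y)-1$. By Lemma~\ref{lem:add}, the tests for time $t+1$ pass at width $m_{t+1}$.
\end{proof}

\subsection{Return to the transformer}

Take $t=T=3k+1$ in Lemma~\ref{lem:ind}. This gives a network $g$ whose reference trajectory has all the separations in part 1. By Lemma~\ref{lem:embed}, the first $T$ iterates of the transformer with $w^0=w_M$ and $\eta'=0$ converge to the reference iterates. So they have the same separations for large $M$.

Let $\mathcal F(w^0,\eta')$ be the product of the relevant squared distances $\|p_i^T-p_j^T\|^2$ and $\|U_y^T-U^T_{y'}\|^2$. It is analytic, and $\mathcal F(\cdot,0)\not\equiv0$. Hence $\mathcal F(w^0,0)\ne0$ for almost every $w^0$, and for such $w^0$ the zeros of $\mathcal F(w^0,\cdot)$ are isolated. This proves part 1. Part 2 follows from part 1 and Theorem~\ref{thm:barrier}.

For part 3, choose one input $x^1,\dots,x^n$ from each $\cP_\infty$-bag. Consider the determinant of the matrix $Z$ whose columns are the first $n$ coordinates of $h(x^1),\dots,h(x^n)$ at time $T$. Take a reference network of width $m_T$ on which (T1) and (T2) are nonzero. The points $z^T(x^l)$ are then distinct, and $T$ is fresh. A perturbation with $\psi(z^T(x^l))=e_l$ changes the determinant to $\det(Z+\xi I)$, which is a monic polynomial of degree $n$. By Lemma~\ref{lem:add}, the determinant passes at width $m_T+n$. We may therefore include it as a factor of $\mathcal F$.

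The features at time $T$ now depend only on the $\cP_\infty$-bag, and they are linearly independent across bags. Thus $U$ can assign arbitrary logits to each bag, and $\inf_UL=L_\infty$. The loss is convex in $U$ with a Lipschitz gradient. After $t$ further steps of a small enough size $\eta''$, it is at most $L(U)+\|U-U^T\|_F^2/(2\eta''t)$ for every $U$. It therefore converges to $L_\infty$. \qed

\section{Proof of Theorem~\ref{thm:markov}}

\emph{Only cycles with independent emissions can fail.} If $\{N\}$ is a cell of $\cP_\infty$, the final bag determines $x_N$, and the Markov property gives $L_\infty=H(y\mid x)$. Suppose instead that position $N$ shares its cell with position $N+1-\ell$ for some $\ell\ge2$.

By the Perron--Frobenius theorem, $\RR^K=\mathcal V\oplus\mathcal W$ for two $\Pi$-invariant subspaces. Here $\mathcal V$ consists of the functions that are constant on cyclic classes, and $\Pi$ has spectral radius less than one on $\mathcal W$.

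Let $Q$ be a cell of $\cQ_\infty$. The pairs $(x_N,\mathbf 1\{y\in Q\})$ and $(x_{N+1-\ell},\mathbf 1\{y\in Q\})$ have the same law. This follows from the second refinement step, or from stationarity if the task is stalled. Hence $\Pi\mathbf 1_Q=\Pi^\ell\mathbf 1_Q$. So $\Pi\mathbf 1_Q$ is fixed by $\Pi^{\ell-1}$, and it lies in $\mathcal V$.

Put $\Gamma=I+\Pi+\dots+\Pi^{N-1}$. We have $\sum_iD(x_i=v,y)=\mu(v)(\Gamma\Pi e_y)(v)$. The left side is determined by the numbers $D(c,y)$, so it is the same for all $y\in Q$. Therefore
\[
\Gamma\Pi e_y=\Gamma\Pi\mathbf 1_Q/|Q|\in\mathcal V .
\]
On $\mathcal W$, the map $\Gamma=(I-\Pi^N)(I-\Pi)^{-1}$ is invertible. Hence $\Pi e_y\in\mathcal V$ for every $y$. This says that the rows of $\Pi$ depend only on the cyclic class.

\emph{The excess loss of such a chain.} Let $\vartheta$ be the class of $y$, which is uniform on $\mathbb Z_q$. Given $\vartheta$, the label and all tokens are independent, and the token at lag $\ell$ has law $q\mu$ restricted to $C_{\vartheta-\ell}$. In particular $H(y\mid x)=H(y\mid\vartheta)$.

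If $q\nmid N$, the classes that occur most often in $x$ form a proper nonempty arc of $\mathbb Z_q$ that ends at $\vartheta-1$. Then $\bag_0(x)$ determines $\vartheta$, and the excess loss is zero.

Let $q\mid N$. Every class occurs $N/q$ times, so $\bag_0(x)$ is independent of $y$. Thus $\cQ_1$ groups the labels by the value $\mu(y)$. Condition on the token at lag $\ell$ being $v\in C_\varphi$. The law of $\bag_0(x)$ does not depend on $\ell$. The value $\mu(y)$ is independent of the bag, and its law determines, and is determined by, the profile of $C_{\varphi+\ell}$. Hence $\cP_1$ groups the positions by their residue modulo $q'$. This also holds for a stalled task, where $q'=1$.

It follows that $\bag_1(x)$ carries the same information as $(\bag_0(x),\vartheta\bmod q')$. So $\cQ_2$ groups the labels by $\mu(y)$ and by their class modulo $q'$. Given the token at lag $\ell$, the value $\vartheta\bmod q'$ depends on $\ell$ only modulo $q'$. Therefore $\cP_2=\cP_1$, and
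\[
L_\infty=H(y\mid\vartheta\bmod q')=H(y\mid\vartheta)+\log(q/q').\qed
\]

\section{Proof of Theorem~\ref{thm:plateau}}

Constants in this section may depend on the task, the architecture, $w^0$ and $G$, but not on $\sigma$. Let $r_0(x,y)=D(x,y)-D(x)/Y$, and let $A(P,w)$ be the matrix with rows $\sum_xr_0(x,y)h(x;w,P)$. Then
\begin{equation}\label{eq:split}
L=\log Y-\la U,A\ra+\Psi,\qquad\Psi=\EE\Big[\log\Big(\frac1Y\sum_ye^{f_y}\Big)-\frac1Y\sum_yf_y\Big]=O(\|U\|^2).
\end{equation}
Put $\Sigma(w)=\EE[h(x;w,0)h(x;w,0)^\top]$.

\begin{lemma}\label{lem:order}
We have $A=A_\kappa+O(\|P\|^{\kappa+1})$, where $A_\kappa(\cdot,w)$ is a homogeneous polynomial of degree $\kappa$ that is nonzero for almost every $w$. Under the assumptions of part 2, $\Sigma(w)$ is positive definite for almost every $w$.
\end{lemma}
\begin{proof}
By \eqref{eq:equiv}, a derivative of $h$ at $P=0$ with respect to rows in a set $S$ is a function of $(\bag_0(x),x_S)$. Its sum against $r_0(\cdot,y)$ vanishes if $|S|<\kappa$. This gives the expansion.

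By analyticity, each remaining claim needs only one witness. Repeat the construction of Lemma~\ref{lem:embed} with $\kappa$ heads. Head $l$ reads its logits from coordinate $l$ and token values $\alpha^l\in\RR^K$ from coordinate $\kappa+l$. In the limit, $h=g(z_1,\dots,z_\kappa)$ with $z_l=\sum_i\sm(Pe_l)_i\,\alpha^l_{x_i}$. Let $S=\{i_1,\dots,i_\kappa\}$ attain the order. Terms that involve fewer than $\kappa$ tokens drop out as above, so at $P=0$,
\[
\frac{\partial^\kappa A_y}{\partial P_{i_11}\cdots\partial P_{i_\kappa\kappa}}=N^{-\kappa}\sum_c\partial_1\cdots\partial_\kappa g(z(c))\sum_{x\in c}r_0(x,y)\prod_l\alpha^l_{x_{i_l}} ,
\]
where $c$ runs over the $\cP_0$-bags. For some $c$ and $y$, the inner sum is a nonzero multilinear form in the $\alpha^l$. For generic $\alpha^l$ it is nonzero, and the points $z(c)$ are distinct. By Lemma~\ref{lem:jets}, a single neuron $g$ then makes the whole expression nonzero.

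If there are at least $d$ bags, the same lemma gives $d$ neurons that are linearly independent on the points $z(c)$. Using them as the coordinates of $g$ makes $\Sigma$ positive definite.
\end{proof}

\begin{proof}[Proof of part 1]
Write $\theta=(U,P)$ and $B=-\nabla_\theta^2L(0,w^0)$. By \eqref{eq:split} and Lemma~\ref{lem:order}, the $(P,P)$ block of $B$ is zero and the $(U,P)$ block is not. So its largest eigenvalue $\lambda$ is positive. Near $(0,w^0)$, the flow satisfies
\[
\dot\theta=B\theta+O\big(\|\theta\|^2+\|\theta\|\|w-w^0\|\big),\qquad\dot w=O(\|\theta\|^2).
\]
Let $b(t)=\sigma e^{\lambda t}$, and fix a small $\delta>0$. As long as $b\le\delta$ and $\|\theta\|\le2\|G\|b$, integration gives $w-w^0=O(b^2)$. Variation of constants then gives $\theta=\sigma e^{tB}G+O(b^2)$. If $\delta$ is small, the bound on $\|\theta\|$ therefore persists until $b=\delta$.

At that time $\theta=\delta G_\lambda+O(\delta^2)+o(1)$, where $G_\lambda$ is the projection of $G$ on the top eigenspace. It is nonzero almost surely. Thus
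\[
\log Y-L=\tfrac12\lambda\delta^2\|G_\lambda\|^2+O(\delta^3)+o(1),
\]
which exceeds a constant $\varepsilon_0>0$. Before that time, $\log Y-L=O(b^2)$. So $b(T_\sigma(\varepsilon))$ lies between two positive constants, which is the claim.
\end{proof}

\begin{proof}[Proof of part 2]
The mean row of $U$ is conserved and affects nothing else, so we take it to be zero. On such matrices, the Hessian of $L$ in $U$ at $\theta=0$ is $U\mapsto U\Sigma/Y$, which is positive definite. Put $\rho=\|P\|$. Near $(0,w^0)$, the loss has a unique minimizer $U^*(P,w)=O(\rho^\kappa)$ in $U$, and it is analytic. Define
\[
\Phi=\log Y-L(U^*,P,w)=\Phi_0+O(\rho^{2\kappa+1}),\qquad\Phi_0=\tfrac Y2\operatorname{tr}\big(A_\kappa\Sigma^{-1}A_\kappa^\top\big).
\]
The polynomial $\Phi_0(\cdot,w^0)$ is homogeneous of degree $2\kappa$, nonnegative, and not zero. So it is almost surely positive at the $P$-component $G_P$ of $G$.

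Let $\nu=\|U-U^*\|$. By \eqref{eq:split}, the mixed derivatives of $L$ in $U$ and $(P,w)$ are $O(\rho^{\kappa-1}+\|U\|)$. Hence
\begin{equation}\label{eq:slow}
(\dot P,\dot w)=\nabla\Phi+O\big(\nu(\rho^{\kappa-1}+\nu)\big).
\end{equation}
The derivatives of $U^*$ are $O(\rho^{\kappa-1})$. Strong convexity in $U$ and \eqref{eq:slow} therefore give, for small $\rho$ and $\nu$,
\begin{equation}\label{eq:fast}
\dot\nu\le-c\nu+C\rho^{3\kappa-2}.
\end{equation}

While $\rho$ and $\nu$ are $O(\sigma)$, we have $(\dot P,\dot w)=O(\sigma^2)$. Since $3\kappa-2\ge\kappa+2$, there is a time $t_0=O(\log(1/\sigma))$ at which $\nu\le\rho^{\kappa+1}$, $P=\sigma(G_P+o(1))$ and $w=w^0+o(1)$. The inequality $\nu\le\rho^{\kappa+1}$ persists while $\rho$ and $w-w^0$ are small. Indeed, at equality \eqref{eq:fast} gives $\dot\nu\le-\frac c2\rho^{\kappa+1}$, whereas the derivative of $\rho^{\kappa+1}$ is $O(\rho^{3\kappa-1})$. Consequently,
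\[
\dot P=\nabla_P\Phi_0+O(\rho^{2\kappa}),\qquad\dot w=O(\rho^{2\kappa}).
\]

Let $\chi=\Phi_0(P/\rho,w)$. Its value at $t_0$ tends to a constant $\chi_0>0$. By Euler's identity, and because the tangential part of $\nabla_P\Phi_0$ can only increase $\chi$,
\[
\dot\rho=\rho^{2\kappa-1}\big(2\kappa\chi+O(\rho)\big),\qquad\dot\chi\ge-C\rho^{2\kappa-1}.
\]
As long as $\chi\ge\chi_0/2$ and $\rho\le\delta$, we get $\dot\rho\asymp\rho^{2\kappa-1}$, $\dot\chi\ge-C'\dot\rho$ and $\|\dot w\|\le C'\dot\rho$. So $\chi$ decreases by $O(\delta)$ and $w$ moves by $O(\delta)$. For a small fixed $\delta$, all these estimates therefore hold until $\rho=\delta$.

Throughout this period, $\log Y-L=\Phi-O(\nu^2)\asymp\rho^{2\kappa}$. Integrating $\dot\rho\asymp\rho^{2\kappa-1}$ from $\rho\asymp\sigma$ up to any fixed level takes time $\Theta(\sigma^{-(2\kappa-2)})$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:trap}}

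All inputs have the same bag. Since $N\ge4$, any two tokens are independent of $y$, and each token is uniform. So no positions are separated, and $L_\infty=H(y)$.

Put $\Delta(x)=\la U_+-U_-,h(x)\ra$. Call a parameter \emph{symmetric} if all rows of $P$ are equal. At a symmetric parameter, $h$ does not depend on $x$, and $\partial h(x)/\partial p_i=J(x_i)$ for some matrices $J(v)$. Let $h_0$ and $J_0(v)$ be their values at zero initialization.

\emph{A generic condition.} For almost every $w^0$, the vectors $J_0(v)^\top h_0$, $v\in[N]$, affinely span $\RR^d$. By analyticity, one witness suffices. Let the first block have zero attention output, and let its MLP add $M\sum_{l\le d}\phi(\xi_l)e_1$ to each column $\xi$. Let one head of the second block average coordinate $1$ with the factor $1/M$, and let its output bias cancel the state of the query column and add a constant. All remaining layers output zero. As $M\to\infty$,
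\[
h\to\Big(b+\frac1{N+1}\sum_{i,l}\phi\big((E_{x_i}+p_i)_l\big)\Big)e_1
\]
with its derivatives, where $b$ is arbitrary. For large $b$, the vectors $J_0(v)^\top h_0$ tend to a common nonzero multiple of $(\phi'(E_{vl}))_{l\le d}$. Since $\phi'$ is not constant and $N\ge d+1$, we can choose $E$ so that these affinely span $\RR^d$. Fix any $w^0$ with this property. It implies $h_0\ne0$.

\emph{The trajectory with $\sigma=0$.} Let $\bar\Delta$ be the uniform average of $\Delta$ over all permutations, and let $\bar y=1/2+\gamma$. At a symmetric parameter, each coordinate of $\nabla\Delta(x)$ depends on at most one token. Hence
\[
\nabla L=\big((1+e^{-\bar\Delta})^{-1}-\bar y\big)\nabla\bar\Delta .
\]
The trajectory therefore follows the gradient ascent curve of $\bar\Delta$, which stays symmetric and does not depend on $\gamma$. At time $s$ along this curve,
\[
U_+-U_-=2sh_0+O(s^2),\qquad\bar\Delta=2s\|h_0\|^2+O(s^2).
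\]
For small $\gamma>0$, the trajectory converges to the first point $\theta^*$ of the curve at which $\bar\Delta$ equals $\Delta^*=\log(\bar y/(1-\bar y))$. This point has $s=\Theta(\gamma)$. So for small $\gamma$, the vectors $j(v)=J(v)^\top(U_+-U_-)$ affinely span $\RR^d$ at $\theta^*$.

\emph{The limit is a local minimum.} Let $P^\perp$ be $P$ minus its mean row. Near $\theta^*$, strong convexity gives
\[
L=\EE\big[\log(1+e^\Delta)-\bar y\Delta\big]+\EE\big[(\bar y-\mathbf 1\{y=+\})\Delta\big]\ge L_\infty+c\operatorname{Var}(\Delta)-C\|P^\perp\|^3 .
\]
For the second term, we used that the Taylor terms of $\Delta$ in $P^\perp$ of degree at most two are sums of functions of at most two tokens. These are uncorrelated with $y$.

The linear Taylor term is $\sum_i\la j(x_i),p_i^\perp\ra$. If it is constant in $x$, swapping two tokens gives $\la j(v)-j(v'),p_i^\perp-p_{i'}^\perp\ra=0$ for all $v,v',i,i'$. By the spanning property, $P^\perp=0$. Its variance is thus a positive definite form in $P^\perp$, and $\operatorname{Var}(\Delta)\ge c'\|P^\perp\|^2$ near $\theta^*$. Hence $L\ge L_\infty=L(\theta^*)$ on a neighborhood of $\theta^*$.

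A local minimum of an analytic function is a Lyapunov stable equilibrium of its gradient flow \citep{absil}. By continuous dependence on the initialization, the flow with small $\sigma$ comes arbitrarily close to $\theta^*$. It then stays in this neighborhood forever. Since the loss is nonincreasing, it is at least $L_\infty$ at all times. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:jets}
Fix finitely many distinct points of $\RR^l$ and an integer $q$. Any prescribed partial derivatives of orders $0,\dots,q$ at these points are attained by a finite sum of neurons.
\end{lemma}
\begin{proof}
For a smooth $\phi$ that is not a polynomial, sums of neurons are dense in $C^q$ on compact sets \citep[Theorem 4.1]{pinkus}. The lists of derivatives that they attain thus form a dense linear subspace of a finite-dimensional space. Such a subspace is the whole space.
\end{proof}

\begin{lemma}\label{lem:exp}
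Let $F(\xi)=\sum_{l=1}^n(b_l+c_l\xi)e^{\lambda_l\xi}$. If $F$ is not identically zero, then at every point some derivative of $F$ of order at most $2n-1$ is nonzero.
\end{lemma}
\begin{proof}
The function solves the linear equation $\prod_l(\partial_\xi-\lambda_l)^2F=0$, which has order $2n$. If its derivatives of orders $0,\dots,2n-1$ vanish at one point, it is zero by uniqueness of solutions.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Abbe et~al.(2022)]{abbe}
E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}.

\bibitem[Absil and Kurdyka(2006)]{absil}
P.-A. Absil and K. Kurdyka (2006). On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters} 55, 573--577.

\bibitem[Amir et~al.(2023)]{amir}
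T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}.

\bibitem[Arnaboldi et~al.(2025)]{arnaboldi}
L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala and L. Zdeborov\'a (2025). Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

\bibitem[Ben~Arous et~al.(2021)]{benarous}
G. Ben Arous, R. Gheissari and A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22.

\bibitem[Cirrincione(2026)]{cirrincione}
G. Cirrincione (2026). On the geometry of positional encodings in transformers. arXiv:2604.05217.

\bibitem[Grohe et~al.(2014)]{grohe}
M. Grohe, K. Kersting, M. Mladenov and E. Selman (2014). Dimension reduction via colour refinement. \emph{ESA}.

\bibitem[McKay and Wanless(2005)]{mckay}
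B. McKay and I. Wanless (2005). On the number of Latin squares. \emph{Annals of Combinatorics} 9, 335--344.

\bibitem[Morris et~al.(2019)]{morris}
C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan and M. Grohe (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}.

\bibitem[Nichani et~al.(2024)]{nichani}
E. Nichani, A. Damian and J. D. Lee (2024). How transformers learn causal structure with gradient descent. \emph{ICML}.

\bibitem[Pinkus(1999)]{pinkus}
A. Pinkus (1999). Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 143--195.

\bibitem[Shi and Cao(2025)]{shi}
W. Shi and Y. Cao (2025). Towards understanding transformers in learning random walks. arXiv:2511.23239.

\bibitem[Stewart et~al.(2003)]{stewart}
I. Stewart, M. Golubitsky and M. Pivato (2003). Symmetry groupoids and patterns of synchrony in coupled cell networks. \emph{SIAM Journal on Applied Dynamical Systems} 2, 609--646.

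\bibitem[Varre et~al.(2026)]{varre}
A. Varre, M. Rofin and N. Flammarion (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

\bibitem[Wang et~al.(2024)]{wang}
Z. Wang, S. Wei, D. Hsu and J. D. Lee (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. \emph{ICML}.

\bibitem[Weisfeiler and Leman(1968)]{wl}
B. Weisfeiler and A. Leman (1968). The reduction of a graph to canonical form and the algebra which appears therein. \emph{Nauchno-Technicheskaya Informatsia}, Series 2, no.~9, 12--16.

\bibitem[Xu et~al.(2019)]{xu}
K. Xu, W. Hu, J. Leskovec and S. Jegelka (2019). How powerful are graph neural networks? \emph{ICLR}.

\bibitem[Y\"uksel et~al.(2026)]{yuksel}
O. K. Y\"uksel, R. Alvarez Lucendo and N. Flammarion (2026). Incremental learning of sparse attention patterns in transformers. \emph{ICML}. arXiv:2602.19143.

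\bibitem[Zhang et~al.(2026)]{zhang}
C. Zhang, Q. Zhao, Q. Gu and Y. Cao (2026). Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801.

\bibitem[Zhu and Chen(2026)]{zhu}
B. Zhu and Z. Chen (2026). Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437.

\end{thebibliography}

\end{document}
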